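# Smooth Uncertainty Sets That Admit Exact Semidefinite Programs for MVDR Steering Vector Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—A common robust adaptive beamformer estimates the steering vector by maximizing the output power subject to a sector constraint and an uncertainty set. For a ball, a semidefinite program (SDP) solves this problem exactly. We ask which other sets allow this when the SDP may have any finite size, provided that its feasible set does not depend on the sample covariance matrix. Consider at least four sensors, an analytic array response that spans the space, and a fixed steering vector norm. Let the admissible directions form a semialgebraic set with connected analytic boundary, none of them orthogonal to the presumed steering vector. We prove that exact SDPs exist for all sectors and thresholds if and only if this set is defined by one Hermitian quadratic inequality, in which case the standard relaxation is already exact. A local necessary condition holds for a single fixed sector. We then settle the ellipsoidal problem of Huang, Zhou and Vorobyov, assuming that its constraints meet in a convex regular corner and that no eigenvalue of the sector matrix has very high multiplicity. Either the ellipsoid satisfies an explicit linear dependence and their relaxation is always tight, or no SDP is exact. A similar impossibility holds for three or more homogeneous Hermitian constraints that meet nondegenerately.

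## I. Introduction

Robust adaptive beamforming has advanced largely by finding models of prior knowledge for which a non-convex design turns out to be a semidefinite program (SDP). Each such model has needed its own argument. When no argument is found, it is unclear whether a better relaxation has been overlooked. This paper addresses that question for designs based on steering vector estimation.

We write $(\cdot)^H$ for the conjugate transpose, $j=\sqrt{-1}$, and $\Re,\Im$ for real and imaginary parts. The Hermitian and positive semidefinite $N\times N$ matrices form the sets $\mathcal H^N$ and $\mathcal H^N_+$. A *Hermitian form* is a function $a^HAa$ with $A\in\mathcal H^N$. A *direction* is a nonzero vector up to a complex factor. A set is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities, and a function is semialgebraic if its graph is. Standard facts about these notions are in [18].

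Let $\hat R\succ0$ be the sample covariance matrix of an array of $N$ sensors. For a steering vector $a$, the minimum variance distortionless response (MVDR) beamformer is $\hat R^{-1}a/(a^H\hat R^{-1}a)$, and its output power is $1/(a^H\hat R^{-1}a)$. The designs of [1], [2] estimate $a$ from

$$\underset{a}{\text{minimize}}\ \ a^H\hat R^{-1}a\qquad\text{subject to}\quad a^HCa\le\Delta,\quad a\in\mathcal A. \tag{1}$$

The first constraint keeps the estimate within an angular sector $\Theta$. If $d(\theta)$ is the array response and

$$C_\Theta=\int_\Theta d(\theta)d^H(\theta)\,d\theta, \tag{2}$$

then $C$ is either $-C_\Theta$ [1] or the integral over the complement of $\Theta$ [2]. Huang, Zhou and Vorobyov [1] take

$$\mathcal A=\{a:\ N(1-\eta_1)\le\|a\|^2\le N(1+\eta_2),\ \ \|Q^H(a-a_0)\|^2\le\epsilon\}. \tag{3}$$

For $Q=I$, they eliminate the phase of $a$, which turns the ball into a Hermitian constraint, and conclude that the SDP relaxation is tight. For general $Q$ they obtain only sufficient conditions and describe the problem as hard.

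The difficulty is not NP-hardness, since a fixed number of quadratic constraints can be handled to any accuracy in polynomial time by algebraic methods [4]. Much is also known about the standard relaxation. There is an instance-by-instance tightness test for four complex constraints [5], and there are descriptions of rank-one generated cones, mainly in the real case [6]–[8]. These results do not cover larger relaxations, which continue to be developed [9].

In the negative direction, Scheiderer [10] showed that some convex semialgebraic sets have no semidefinite representation. Separable states [11] and copositive matrices [12] provide further examples. We use Scheiderer's sum-of-squares criterion and his idea of rescaling at a generic point. What we add is an obstruction that detects the non-Hermitian part of the curvature of an arbitrary constraint. This leads to a classification of uncertainty sets.

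First, we classify the smooth uncertainty sets for which (1) has an exact SDP for every sector and threshold (Theorem IV.3, $N\ge4$). They are the sets defined by one Hermitian inequality. Within this class, the reduction found in [1] for the ball is therefore the only way to obtain an exact SDP.

Second, we treat one fixed sector. Near a convex regular corner with independent Levi forms, as defined in Section II, an exact SDP forces the uncertainty constraint to agree with a Hermitian one on the sector boundary (Theorem IV.2).

Third, under a corner condition and an eigenvalue multiplicity condition, we determine the ellipsoids in (3) that admit an exact SDP (Theorem IV.4). For a uniform linear array with a narrow sector, unequal sensor tolerances are enough to exclude every SDP for a range of $\epsilon$.

Fourth, we show that the limit of two homogeneous constraints in the rank-one decomposition theorem [3] applies to all SDPs when the constraints meet nondegenerately (Theorem III.4).

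Section II gives the definitions. Section III proves the local obstruction, and Section IV derives the classifications. Examples and conclusions are in Sections V and VI. Two technical proofs are in the appendices.

## II. Exact SDP Formulations of the Estimation Problem

A set is *SDP representable* if it is a linear image of the solution set of a linear matrix inequality. This class is closed under sums, intersections, closures and convex hulls of finite unions [16].

**Definition II.1** *Problem (1) has an* exact SDP formulation *if there is an SDP representable set $\mathcal K\subseteq\mathcal H^N$ such that, for every $\hat R\succ0$, the optimal value of (1) equals $\inf_{X\in\mathcal K}\operatorname{tr}(\hat R^{-1}X)$.*

The set $\mathcal K$ may depend arbitrarily on $C$, $\Delta$ and $\mathcal A$. The definition covers the relaxations of [1], added second-order cone constraints, any fixed level of a moment hierarchy, and the minimum of finitely many such SDPs.

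Throughout, $\mathcal A$ is compact and semialgebraic, $\|a\|\ge r>0$ on $\mathcal A$, and some feasible vector has norm $r$. Let $\Omega$ be the set of directions of the feasible vectors of norm $r$. The sector constraint on $\Omega$ reads

$$\rho_1(a):=a^HA_1a\le0,\qquad A_1=C-(\Delta/r^2)I .$$

The next lemma adapts the criterion of [10], [11] to our setting.

**Lemma II.2** *Suppose that (1) has an exact SDP formulation. Then there is a finite-dimensional space $\mathcal U$ of bounded semialgebraic functions on $\Omega$ with the following property: for every Hermitian form $F\ge0$ on $\Omega$, the function $F(a)/\|a\|^2$ is a sum of squares of elements of $\mathcal U$. The same holds with $\Omega$ replaced by its intersection with the zero sets of Hermitian forms that are nonpositive on $\Omega$.*

*Proof:* Consider the closed convex sets $\operatorname{cl}(\mathcal K+\mathcal H^N_+)$ and $\operatorname{conv}\{aa^H: a\text{ feasible}\}+\mathcal H^N_+$. They give the same infimum for every positive definite objective. By closedness and concavity of the infimum as a function of the objective, they do so for every semidefinite one. Hence they are equal.

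Intersecting with $\operatorname{tr}X=r^2$ shows that $K=\operatorname{conv}\{aa^H/\|a\|^2:a\in\Omega\}$ is SDP representable. The subsets in the last sentence of the lemma correspond to further hyperplane sections, so it suffices to treat $K$.

Write $K=\{X:\exists u,\ L(X,u)\succeq0\}$. After restricting to the affine hull of the solution set and removing the common kernel of $L$, the inequality is strictly feasible. By SDP duality, an affine function that is nonnegative on $K$ equals $\operatorname{tr}(\Lambda L)+\gamma$ with $\Lambda\succeq0$ and $\gamma\ge0$. Choose $u$ as a semialgebraic function of $X$. Since $\operatorname{tr}(\Lambda L)=\|\Lambda^{1/2}L^{1/2}\|^2$, the span of $1$ and the entries of $L^{1/2}$ has the required property. Only its bounded members can occur in these sums of squares, so we keep only those. ∎

We now describe $\Omega$ locally. Call $x$ a *regular corner* with constraints $\rho_1,\dots,\rho_m$ if the following hold:

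- near $x$, the set $\Omega$ is given by $\rho_i\le0$ for $i=1,\dots,m$, and $\rho_i(x)=0$;
- each $\rho_i$ is real analytic and semialgebraic, with $\rho_i(\gamma a)=|\gamma|^2\rho_i(a)$;
- the complex differentials $\partial\rho_i(x)$ are linearly independent over $\mathbb C$.

The *edge* is the manifold $\{\rho_1=\dots=\rho_m=0\}$ near $x$. On the complex tangent space $\mathcal T=\{y\perp x:\partial\rho_i(x)y=0\ \forall i\}$, we have

$$\rho_i(x+y)=q_i(y)+O(\|y\|^3),\qquad q_i(y)=H_i(y)+\Re\,h_i(y). \tag{4}$$

Here $H_i$ is Hermitian and is called the *Levi form*, while $h_i$ is a complex quadratic form. A Hermitian constraint has $h_i=0$. By homogeneity, adding a multiple of $x$ to $y$ does not change $q_i$, so these forms can be computed in any affine chart. We use the same notation for a single smooth hypersurface.

For $m=2$, the corner is *convex* if there is a nonzero $e\in\mathcal T$ such that $q_1$ and $q_2$ are positive on $\mathbb Ce\setminus\{0\}$. Only one such complex line is required.

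In the chart $a=x+z$ with $z\perp x$, put $s_i=-2j\,\partial\rho_i(x)z$, and let $y$ be the component of $z$ in $\mathcal T$. Then

$$\rho_i=-\Im s_i+q_i(y)+O(\|y\|^3+\|y\|\|s\|+\|s\|^2). \tag{5}$$

Hermitian forms in $a$ become Hermitian forms in $(1,y,s)$. The *facet* $\{\rho_1\le0,\ \rho_2=\dots=\rho_m=0\}$ has local coordinates $v=(y,\Re s)$ and $-\rho_1\ge0$.

## III. A Local Obstruction to Exact SDP Formulations

### A. Two lemmas on sums of squares

The first lemma says that sums of squares survive magnification at a generic point of the edge.

**Lemma III.1** *Let $\mathcal U$ be a finite-dimensional space of bounded semialgebraic functions on the facet. There are an integer $k\ge1$ and a dense set of edge points with the following property.*

*Center the coordinates at such a point, after any positive rescaling of the $\rho_i$, and let $v_1,v_2,\dots$ be any real linear coordinates for $v$. Given weights $w_1,\dots,w_l>0$, let $P_\mu(V,\nu)$ be the facet point with*

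$$v_i=\mu^{w_i}V_i\ \ (i\le l),\qquad v_i=0\ \ (i>l),\qquad -\rho_1=\mu^{10}\nu^{2k}.$$

*Suppose that each $F_\mu/\|a\|^2$ is a sum of squares from $\mathcal U$, and that $F_\mu(P_\mu(V,\nu))$ converges to a polynomial $p(V,\nu)$ as $\mu\downarrow0$, for all $V$ and all $\nu>0$. Then $p$ is a sum of squares of polynomials.*

*Proof:* See Appendix A. ∎

**Lemma III.2** *For every integer $k\ge1$, the polynomial*

$$p_k(X,Y,\nu)=(X^2-1)^2+(Y^2-\nu^{2k}+X)^2+Y^2+\nu^{2k}-\tfrac1{32}$$

*is not a sum of squares of real polynomials.*

*Proof:* Put $\sigma=Y^2-\nu^{2k}$ and suppose that $p_k=\sum g_i^2$. Each $g_i$ has degree at most two in $Y$, so

$$g_i=\alpha_i\sigma+\beta_iY+r_i$$

with $\alpha_i,\beta_i,r_i$ polynomials in $(X,\nu)$. The coefficient of $Y^4$ gives $\sum\alpha_i^2=1$, so the $\alpha_i$ are constants.

Averaging over $Y=\pm\nu^k$ gives $\nu^{2k}\beta_i^2\le(X^2-1)^2+X^2+2\nu^{2k}$. Letting $\nu\to\infty$ shows that $\beta_i$ is independent of $\nu$ and bounded by $\sqrt2$. Hence it is constant too.

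Now cancel $\sigma^2$ and compare the coefficients of $Y^2$. This gives $\sum\alpha_ir_i=X+\gamma$ for a constant $\gamma$. At $Y=\nu=0$, the Cauchy–Schwarz inequality yields

$$(X+\gamma)^2\le\sum r_i^2=(X^2-1)^2+X^2-\tfrac1{32}.$$

Averaging over $X=\pm1$ gives $1+\gamma^2\le31/32$, a contradiction. ∎

We will also use the bound

$$\psi(Z,\lambda):=(|Z|^2-1)^2+|\lambda+Z|^2+|\lambda|\ \ge\ \tfrac1{16}\qquad(Z\in\mathbb C,\ \lambda\in\mathbb R). \tag{6}$$

If $|Z|\le1/2$, the first term suffices. Otherwise $|\lambda|\ge1/4$ or $|\lambda+Z|\ge1/4$.

### B. The sector constraint and one arbitrary constraint

**Theorem III.3** *Suppose that $\Omega$ has a convex regular corner $x$ with constraints $\rho_1=a^HA_1a$ and $\rho_2$. If (1) has an exact SDP formulation, then $h_2=0$ on $\mathcal T$.*

*Proof:* Suppose that $h_2\ne0$. After a small change of $e$, we have $h_2(e)\neq0$. All these conditions persist at nearby edge points. We may therefore assume that $x$ is one of the points of Lemma III.1 for the space $\mathcal U$ of Lemma II.2.

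Rotate the phase of $e$ so that $h_2(e)<0$, and rescale the constraints so that $q_1(e)=q_2(e)=1$. With $\kappa=-2h_2(e)>0$,

$$q_1(\zeta e)=|\zeta|^2,\qquad q_2(\zeta e)=|\zeta|^2+\kappa(\Im\zeta)^2 .$$

Write $y=\zeta e+w$, with $w$ in a fixed complex complement of $e$ in $\mathcal T$. For small $\mu>0$, set

$$Z=\frac{\zeta}{\mu^4},\quad W=\frac{w}{\mu^7},\quad S=\frac{s_1}{\mu^8},\quad D=\frac{s_2-s_1}{\mu^{10}},\quad \tau_i=-\frac{\rho_i}{\mu^{10}} . \tag{7}$$

Since $\rho_1$ is Hermitian, so is

$$F_\mu=|S-j|^2+|D+jZ|^2+\|W\|^2+2\tau_1+\Im D-\tfrac1{32}.$$

For the same reason, the following expansion holds on the whole chart:

$$-\mu^2\tau_1=|Z|^2-\Im S+O(\mu)\big(|Z|^2+|S|^2+|D|^2+\|W\|^2\big). \tag{8}$$

Whenever $\zeta=O(\mu^4)$, $w=O(\mu^7)$ and $s=O(\mu^8)$, subtracting the two expansions (5) gives

$$\Im D=\tau_2-\tau_1+\kappa(\Im Z/\mu)^2+O(\mu). \tag{9}$$

We claim that $F_\mu\ge0$ on all of $\Omega$ for small $\mu$. Recall that $\tau_1\ge0$ on $\Omega$. At directions outside the chart, the homogenized form equals $|S|^2+|D+jZ|^2+\|W\|^2+2\tau_1$, which is nonnegative.

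Suppose that $F_\mu<0$ at a point of $\Omega$ in the chart. Since $|\Im D|\le|D+jZ|+|Z|$, we obtain

$$|S|^2+|D+jZ|^2+\|W\|^2=O(1+|Z|).$$

Then (8) gives $|Z|^2\le O(1+|Z|^{1/2})+O(\mu)(1+|Z|^2)$. Thus $Z$, $S$, $D$, $W$ and $\tau_1$ are bounded uniformly in $\mu$.

The point is therefore close to $x$, so $\tau_2\ge0$ and (9) applies. From (8) and (9),

$$\Im Z=O(\mu),\qquad \Im S=|Z|^2+O(\mu),\qquad 2\tau_1+\Im D\ge|\Im D|-O(\mu).$$

Hence $F_\mu\ge\psi(Z,\Im D)-1/32-O(\mu)$, which is positive by (6). This contradiction proves the claim.

Now evaluate $F_\mu$ at the facet point with

$$\zeta=\mu^4X+j\mu^5Y/\sqrt\kappa,\qquad w=0,\qquad \Re s=0,\qquad \tau_1=\nu^{2k},\qquad\tau_2=0 .$$

Here $s=O(\mu^8)$ by (5). As $\mu\downarrow0$, (5) and (9) give $Z\to X$, $S\to jX^2$ and $D\to j(Y^2-\nu^{2k})$. Thus $F_\mu\to p_k$. Lemmas II.2 and III.1 make $p_k$ a sum of squares, contradicting Lemma III.2. ∎

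### C. Three or more Hermitian constraints

A third Hermitian constraint can take over the role of $h_2$.

**Theorem III.4** *Let the feasible set of (1) be given by $\|a\|=r$ and finitely many inequalities $a^HA_ia\le0$. Suppose that exactly $m\ge3$ of them, labeled $1,\dots,m$, are active at a feasible $x$, and that $A_1x,\dots,A_mx$ are linearly independent over $\mathbb C$. Suppose also that some $e\in\mathcal T$ has $H_1(e)>0$ and $H_2(e)>0$, and that*

$$G=H_2/H_2(e)-H_1/H_1(e)$$

*has rank at least three on $\mathcal T$. Then (1) has no exact SDP formulation.*

*Proof:* Suppose that it has one. Apply Lemma II.2 to the subset $\Omega'$ of $\Omega$ on which $\rho_3=\dots=\rho_m=0$. The hypotheses persist along the edge, so we may take $x$ as in Lemma III.1. Normalize $H_1(e)=H_2(e)=1$.

Restriction to a hyperplane lowers the rank by at most two. Hence some $f\in\mathcal T$ is $G$-orthogonal to $e$ and has $G(f)\ne0$. Exchanging the first two constraints at the outset if necessary, we may assume that $G(f)=1$.

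Write $y=\zeta e+\upsilon f+w$. Keep (7), but append $s_4/\mu^7,\dots,s_m/\mu^7$ to $W$, and put $U=\upsilon/\mu^5$ and $S'=s_3/\mu^7$. Define

$$F_\mu=|S-j|^2+|D+jZ|^2+|S'+Z|^2+\|W\|^2+|U|^2+\tau_1+\tau_2-\tfrac1{32}.$$

All terms except the last are nonnegative on $\Omega'$. Thus $F_\mu$ can be negative only in the chart, at a point where each of those terms is below $1/32$. Expansion (8) still holds, with $|U|^2+|S'|^2$ added to its error factor. It then bounds $Z$, and hence all the scaled variables. By (5),

$$\Im S=|Z|^2+O(\mu),\qquad \Im S'=O(\mu),\qquad \Im D=\tau_2-\tau_1+|U|^2+O(\mu).$$

It follows that $F_\mu\ge\psi(Z,\Im D)-1/32-O(\mu)>0$, a contradiction. So $F_\mu\ge0$ on $\Omega'$ for small $\mu$.

On the facet, take $\zeta=\mu^4X$, $\upsilon=\mu^5Y$, $\Re s_3=\mu^7V$ and $\tau_1=\nu^{2k}$, with the other coordinates zero. Then $F_\mu\to p_k+(V+X)^2$, which must be a sum of squares. Substituting $V=-X$ contradicts Lemma III.2. ∎

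## IV. The Uncertainty Sets That Admit Exact SDP Formulations

### A. Smooth uncertainty sets

The pointwise condition of Theorem III.3 can be integrated. For $m=1$, the next lemma is a form of the known characterization of Hermitian quadrics [13], [14]. Our proof covers $m=1$ and $m=2$ together and uses the weights of Chern and Moser [15].

**Lemma IV.1** *Let $m\in\{1,2\}$, and let $\rho_1,\dots,\rho_m$ be analytic with independent complex differentials at a common zero $x$. Suppose that $H_1,\dots,H_m$ are linearly independent at $x$, and that all $h_i$ vanish at all edge points near $x$. Then there are Hermitian forms $B_1,\dots,B_m$ that vanish on the edge near $x$ and satisfy $\partial B_i(x)=\partial\rho_i(x)$.*

*Proof:* See Appendix B. ∎

**Theorem IV.2** *Let $x$ be a convex regular corner as in Theorem III.3, with $H_1$ and $H_2$ linearly independent. If (1) has an exact SDP formulation, then there is a Hermitian form $B$ such that $\rho_2\le0$ is equivalent to $B\le0$ on the sector boundary near $x$.*

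*Proof:* Theorem III.3 applies at every edge point near $x$. Take $B=B_2$ from Lemma IV.1. On the manifold $\rho_1=0$, both $B$ and $\rho_2$ vanish on the edge, and they have the same nonzero differential at $x$. Hence they have the same sign near $x$. ∎

For the converse statements, we use the following consequence of [3, Theorem 2.1]:

(D) If $X\succeq0$ is nonzero and $A,B\in\mathcal H^N$, then $X$ is a convex combination of matrices $aa^H$ with $\|a\|^2=\operatorname{tr}X$, $a^HAa=\operatorname{tr}(AX)$ and $a^HBa=\operatorname{tr}(BX)$.

Call a compact semialgebraic set $\mathcal A\subseteq\{\|a\|^2=N\}$ *smooth* if its directions form a full-dimensional manifold with connected real analytic boundary, and if $a_0^Ha\neq0$ on $\mathcal A$ for some $a_0$. No convexity is assumed.

**Theorem IV.3** *Let $N\ge4$, let $d(\theta)$ be analytic with values spanning $\mathbb C^N$, and let $\mathcal A$ be smooth. Fix an open interval $J$ of angles. The following are equivalent.*

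1. *Problem (1) with $C=-C_\Theta$ has an exact SDP formulation for every sector $\Theta\subset J$ and every $\Delta$ for which it is feasible.*
2. *The directions of $\mathcal A$ are the solutions of $a^HBa\le0$ for some $B\in\mathcal H^N$.*
3. *There is $B\in\mathcal H^N$ such that, for all $C\in\mathcal H^N$, all $\Delta$ and all $\hat R\succ0$, problem (1) has the same optimal value as*

$$\underset{X\succeq0}{\text{minimize}}\ \operatorname{tr}(\hat R^{-1}X)\quad\text{subject to}\quad\operatorname{tr}(CX)\le\Delta,\ \ \operatorname{tr}(BX)\le0,\ \ \operatorname{tr}X=N .$$

*Proof:* Statement 2 implies 3 by (D), and 3 clearly implies 1. Assume 1.

In the chart $a_0^Ha=1$, the directions of $\mathcal A$ form a compact set. Near a point of this set farthest from $a_0/\|a_0\|^2$, its boundary has positive definite second fundamental form. Let $\rho_2\le0$ describe the set there, where $\rho_2$ is obtained by writing the boundary as a graph. Let $x$ be any boundary point in this neighborhood, with $\|x\|^2=N$. The complex tangent space $\mathcal T_0$ of the boundary has dimension $N-2\ge2$, and $q_2$ is positive definite on it.

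Consider the functionals $y\mapsto(x^Hd(\theta))\,d^H(\theta)y$ on $\mathcal T_0$. By analyticity, they span the dual space as $\theta$ ranges over any subinterval of $J$. By continuity, we can choose three angles at which they are nonzero and pairwise non-proportional.

Around each of these angles take a narrow sector $\Theta$, and put $\Delta=-x^HC_\Theta x$. As $\Theta$ shrinks to $\theta$,

$$A_1/|\Theta|\ \longrightarrow\ \big(|x^Hd(\theta)|^2/N\big)I-d(\theta)d^H(\theta).$$

For sufficiently narrow sectors, $x$ is therefore a regular corner in each of the three problems, and the three spaces $\mathcal T$ are distinct hyperplanes of $\mathcal T_0$.

Each $A_1$ also has at least $N-1\ge3$ positive eigenvalues. It is thus positive at some vector of $\mathcal T\oplus\mathbb Cx$, which has codimension two. The component along $x$ does not affect this value, so the corner is convex.

By Theorem III.3, $h_2$ vanishes on three distinct hyperplanes of $\mathcal T_0$. A quadratic form with three distinct linear factors is zero. Hence $h_2=0$ on $\mathcal T_0$, and this holds for every $x$ in an open part of the boundary.

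Lemma IV.1 with $m=1$ now gives a Hermitian form $B$ vanishing on an open part of the boundary. By analyticity and connectedness, it vanishes on the whole boundary. Its differential at $x$ is nonzero and its Levi form is positive definite, so it has $N-1$ positive eigenvalues and one negative eigenvalue.

The zero directions of $B$ consequently form a sphere, which separates the two connected sets $B<0$ and $B>0$. The boundary is a compact hypersurface contained in this sphere, so the two coincide. Since $\partial B(x)=\partial\rho_2(x)$, the directions of $\mathcal A$ are those with $B\le0$. ∎

### B. The ellipsoidal uncertainty set

We return to (3) and put

$$r^2=N(1-\eta_1)>0,\qquad M=QQ^H,\qquad b=Ma_0,\qquad c=a_0^HMa_0-\epsilon .$$

The relaxation of [1] is

$$\begin{aligned}\underset{X,z}{\text{minimize}}\quad&\operatorname{tr}(\hat R^{-1}X)\\ \text{subject to}\quad&\operatorname{tr}(CX)\le\Delta,\quad r^2\le\operatorname{tr}X\le N(1+\eta_2),\\ &\operatorname{tr}(MX)-2\Re(b^Hz)+c\le0,\quad X\succeq zz^H.\end{aligned} \tag{10}$$

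Choosing the best phase of $a$ shows that $\Omega=\{\rho_1\le0,\ \rho_2\le0\}$, where

$$\rho_2(a)=a^HMa+(c/r^2)\|a\|^2-(2/r)\|a\|\,|b^Ha| .$$

Let $\rho_2(x)=0$, with $\|x\|=r$ and $\beta=b^Hx>0$. Completing the square gives

$$\rho_2(a)=a^HA_2a+\beta\Big(\frac{\|a\|}{r}-\frac{|b^Ha|}{\beta}\Big)^2,\qquad A_2=M+\frac{c-\beta}{r^2}I-\frac{bb^H}{\beta}.$$

At a corner we therefore have $\mathcal T=\{x,A_1x,A_2x\}^\perp$ and

$$q_2(y)=y^HA_2y+\frac{(\Re\, b^Hy)^2}{\beta},\qquad h_2(y)=\frac{(b^Hy)^2}{2\beta}. \tag{11}$$

**Theorem IV.4** *Let $N\ge4$, and let every eigenvalue of $C$ have multiplicity at most $N-3$. Suppose that $\rho_1$ and $\rho_2$ form a convex regular corner at some $x$ with $b^Hx\ne0$. Then the following are equivalent for problem (1) with the set (3).*

1. *The relaxation (10) is tight for every $\hat R\succ0$.*
2. *The problem has an exact SDP formulation.*
3. *$M$ is a real linear combination of $I$, $C$ and $bb^H$.*

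*Proof:* Statement 1 clearly implies 2.

Assume 3, and let $(X,z)$ solve (10). By (D), there is a matrix $aa^H$ that has the same inner products as $X$ with $I$, $C$ and $bb^H$, and no larger objective value. It then has the same inner product with $M$. Rotate $a$ so that $b^Ha\ge0$. Since $b^Ha=(b^HXb)^{1/2}\ge\Re(b^Hz)$, the vector $a$ is feasible. This proves 1.

Assume 2. By Theorem III.3 and (11), we have $b\in\operatorname{span}\{x,A_1x,A_2x\}$. Since

$$\operatorname{span}\{x,A_1x,A_2x,b\}=\operatorname{span}\{x,Cx,Mx,b\},$$

the last four vectors are dependent. The same holds at all nearby edge points.

The $4\times4$ minors of $[z,Cz,Mz,b]$ are thus homogeneous holomorphic polynomials vanishing on the edge. The part of the edge on which $y$ has real coordinates is parametrized analytically by $(\Re y,\Re s)$, and the complexification of this parametrization is locally invertible. Hence the minors vanish identically.

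Let $\mathcal E$ be the set of $z$ for which $z,Cz,b$ are dependent. For such $z$, either $z\in\mathbb Cb$ or $(C-\lambda I)z\in\mathbb Cb$ for some $\lambda$. The non-eigenvalues $\lambda$ contribute a set of complex dimension at most two. Each eigenvalue contributes a subspace of dimension at most $N-2$. So $\mathcal E$ has codimension at least two.

Outside $\mathcal E$, we can write uniquely

$$Mz=\alpha(z)z+\gamma(z)Cz+\delta(z)b .$$

The coefficients are holomorphic and homogeneous of degrees $0$, $0$ and $1$. By Hartogs' theorem they extend to $\mathbb C^N$. Therefore $M=\alpha I+\gamma C+bu^H$ for constants $\alpha,\gamma$ and a vector $u$.

Taking skew-Hermitian parts shows that $(\Im\alpha)I+(\Im\gamma)C$ has rank at most two. The multiplicity assumption then forces $\alpha$ and $\gamma$ to be real. Hence $bu^H$ is Hermitian, so it is a real multiple of $bb^H$. This proves 3. ∎

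For small ellipsoids, the corner condition essentially asks only that the two boundaries meet.

**Corollary IV.5** *Let $N$ and $C$ be as in Theorem IV.4, and let $A_1$ be nonsingular with at least three positive eigenvalues. Let $M\succ0$ lie outside the real span of $I,C,bb^H$. Then, apart from finitely many values of $\epsilon$, there is no exact SDP formulation whenever*

$$\epsilon<r^2\lambda_{\min}(M)^2/\lambda_{\max}(M) \tag{12}$$

*and $\rho_1,\rho_2$ have a common zero direction.*

*Proof:* Let $\rho_2(x)=0$ and $\|x\|=r$. If $b^Hx=0$, then $\epsilon\ge r^2\lambda_{\min}(M)$, contrary to (12). So we may take $\beta>0$, and

$$\frac{|c-\beta|}{r^2}=\frac{|x^HM(a_0-x)|}{r^2}\le\frac{\sqrt{\epsilon\,\lambda_{\max}(M)}}{r}<\lambda_{\min}(M).$$

Thus $A_2$ has at most one nonpositive eigenvalue. Since $x^HA_2x=0$, it is positive definite on $\{x,A_2x\}^\perp$. By (11), so is $q_2$.

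By the semialgebraic Sard theorem, the two boundaries meet transversally for all but finitely many $\epsilon$. If their complex differentials were dependent throughout the intersection, it would have complex tangent spaces and would be a complex manifold of positive dimension. Such a manifold cannot lie in a hypersurface with positive definite Levi form. So a regular corner exists.

Since $A_1$ has three positive eigenvalues, this corner is convex, as in the proof of Theorem IV.3. Now apply Theorem IV.4. ∎

## V. Examples

### A. Example 1: An Instance with Four Sensors

Let $N=4$, $\eta_1=0$, $\Delta=28$, $\epsilon=1$, and

$$C=\operatorname{diag}(1,8,9,10),\qquad M=\operatorname{diag}(1,1,1,2),\qquad a_0=(1,2,1,1)^T.$$

Both constraints are active at $x=(1,1,1,1)^T$, where $A_1x=(-6,1,2,3)^T$ and $A_2x=\frac14(1,-3,1,1)^T$. The space $\mathcal T$ is spanned by $e=(1,0,-9,8)^T$, and

$$e^HA_1e=348,\qquad e^HA_2e=1415/6,\qquad b^He=8.$$

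By Theorem III.3, this problem has no exact SDP formulation, whatever the value of $\eta_2\ge0$.

### B. Example 2: Unequal Sensor Tolerances in a Uniform Linear Array

Take a half-wavelength array with $N\ge4$. Let $\Theta=[\theta_0-\omega,\theta_0+\omega]$ with $|\theta_0|<\pi/2$, and let $a_0=d(\theta_0)$ and $\eta_1=0$. Use the constraint $a^HC_\Theta a\ge\Delta_1$ with the threshold $\Delta_1=\min_{\theta\in\Theta}d^HC_\Theta d$ proposed in [1]. Let $M=\operatorname{diag}(m_n)\succ0$ be any diagonal matrix that is not a multiple of $I$.

We check Corollary IV.5 for small $\omega$. The vector $d(\theta_0)$ and its first $N-1$ derivatives are independent. Hence the eigenvalues of $C_\Theta$ have exact orders $\omega,\omega^3,\dots,\omega^{2N-1}$ and are simple.

Next, $A_1/(2\omega)\to NI-a_0a_0^H$, so $A_1$ has $N-1$ positive eigenvalues. The remaining one is negative, because $d^HA_1d\le0$ throughout $\Theta$. The sector boundary shrinks to the direction of $a_0$, so (12) holds whenever the boundaries meet.

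Suppose that $M=\alpha I+\gamma C_\Theta+\delta bb^H$, and recall that $C_\Theta$ is Toeplitz. If $\delta=0$, then $M$ is scalar. Otherwise $m_nm_l$ depends only on $n-l$ for $n\ne l$, which again makes $M$ scalar when $N\ge4$. So $M$ lies outside the span.

The values of $\epsilon$ for which the boundaries meet form an interval. If it were a single point, the two differentials would be parallel along the whole sector boundary. The vectors $x,Cx,Mx,b$ would then be dependent there, and the proof of Theorem IV.4 would put $M$ in the span. Thus the interval has positive length, and for all but finitely many of its points no exact SDP exists.

### C. Example 3: Different Gain and Phase Tolerances

Let $a_0$ have nonzero entries, and let $z_n=a_na_{0,1}/(a_1a_{0,n})-1$ be the error of sensor $n$ relative to the first sensor. To first order, $\Re z_n$ is the gain error and $\Im z_n$ is the phase error. Impose $\|a\|^2=N$ and

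$$\sum_{n=2}^N\big(\alpha(\Re z_n)^2+\gamma(\Im z_n)^2\big)\le1,\qquad\alpha,\gamma>0 .$$

This set is smooth, and $h_2$ is a positive multiple of $(\alpha-\gamma)\sum z_n^2$, restricted to $\mathcal T$.

If $\alpha=\gamma$, the standard relaxation is exact. If $\alpha\ne\gamma$ and $N\ge6$, this quadratic form vanishes on no subspace of codimension two. Theorem III.3 then excludes an exact SDP whenever the sector constraint forms a regular corner and $A_1$ has at least three positive eigenvalues.

## VI. Conclusion

Among smooth uncertainty sets, those that admit exact SDPs for all sectors and thresholds are precisely the Hermitian quadratic ones. For these sets the standard relaxation already suffices. The same alternative holds for the ellipsoidal design at a fixed sector, under the hypotheses of Theorem IV.4.

The results concern exact formulations whose feasible set is independent of $\hat R$. They do not exclude accurate approximations, tightness for particular data, or other polynomial-time algorithms. Corners without a convex direction, and a full converse to Theorem IV.2, remain open.

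## Appendix A: Proof of Lemma III.1

We first recall the Puiseux theorem with parameters (cf. [17]). Write $\tau=-\rho_1$. A function $g\in\mathcal U$ satisfies a nonzero polynomial equation $\Pi(v,\tau,g)=0$ that is squarefree in $g$. Multiply together its leading coefficient, its discriminant, and a nonzero polynomial vanishing at the discontinuities of $g$. Write the product as $\tau^n\Lambda(v,\tau)$ with $\Lambda(v,0)\not\equiv0$.

Near a point with $\Lambda(v_0,0)\ne0$, the complex roots of $\Pi$ branch only along $\tau=0$. After the substitution $\tau=\nu^{2k}$, with $k$ a multiple of $(\deg\Pi)!$, they are meromorphic in $(v,\nu)$ with poles only on $\nu=0$. By continuity, $g$ agrees with one root for real $v$ and small $\nu>0$. Since $g$ is bounded, that root is analytic.

Applying this to a basis of $\mathcal U$ gives a common $k$ and a dense set of points $v_0$. Analyticity is preserved under analytic changes of coordinates that multiply $\tau$ by a positive function. It is also preserved under multiplication by $\|a\|$ and under restriction to $v_i=0$ for $i>l$. We thus obtain a finite-dimensional space of convergent power series in $(v_1,\dots,v_l,\nu)$.

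Give $v_i$ the weight $w_i$ and $\nu$ the weight $5/k$. By Gaussian elimination, the space has a basis whose lowest-weight parts are linearly independent polynomials. Collect these polynomials in a vector $u_0$. Rescale the variables and divide each basis element by the appropriate power of $\mu$. The resulting vector $u_\mu$ converges pointwise to $u_0$, and

$$F_\mu(P_\mu)=u_\mu^TG_\mu u_\mu\qquad\text{for some }G_\mu\succeq0 .$$

Choose finitely many points with $\nu>0$ at which the values of $u_0$ span the whole space. Summing the identity over these points shows that $\operatorname{tr}G_\mu$ is bounded. A subsequence of $G_\mu$ converges to some $G\succeq0$. Then $p=u_0^TGu_0$ for $\nu>0$, and hence everywhere. ∎

## Appendix B: Proof of Lemma IV.1

Put $t=\Re s$ and $H=(H_1,\dots,H_m)$. Write $H(u,v)$ for the polarization that is linear in $u$. Give $y$ weight one, and give $s$ and $t$ weight two. The edge is a graph $\Im s=H(y)+(\text{weight}\ge3)$. For $u,v\in\mathcal T$, define

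$$L_u=\partial_u+jH(u,y)\cdot\partial_t,\qquad \bar L_v=\bar\partial_v-jH(y,v)\cdot\partial_t .$$

*Step 1: a real polynomial $P(y,\bar y,t)$ with $L_u^2P=0$ for all $u$ is a Hermitian form in $(1,y,s)$, evaluated at $s=t+jH(y)$.*

All such forms satisfy these equations, so we may subtract them from $P$ freely.

If $m=2$, the polynomials $H_1(u,v)$ and $H_2(u,v)$ in $(u,\bar v)$ are coprime. Indeed, a common factor would make them proportional, since a Hermitian form with a linear factor $\ell$ is a multiple of $|\ell|^2$. Consequently, $H_1(u,v)H_2(u,v')-H_2(u,v)H_1(u,v')$ is not identically zero. So for generic $u$, the map $v\mapsto H(u,v)$ is onto $\mathbb C^m$. This is also true for $m=1$.

Abbreviate $L=L_u$ and $\bar L=\bar L_v$. The operator $E=[L,\bar L]=-2jH(u,v)\cdot\partial_t$ commutes with both. Since $L^2P=\bar L^2P=0$,

$$0=[L^2,\bar L^2]P=2E(L\bar L+\bar LL)P. \tag{13}$$

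Moreover, $L(L\bar L+\bar LL)P=3ELP$. Applying $L$ to (13) therefore gives $E^2LP=0$.

By the surjectivity above, every second $t$-derivative of $P$ is annihilated by all $L_u$. Being real, it is also annihilated by all $\bar L_v$, and hence by their commutators. It is therefore constant. After subtracting $s^H\Gamma s$ for a real symmetric $\Gamma$, we have

$$P=P_0(y)+\sum_it_iP_i(y).$$

Each $P_i=\partial_{t_i}P$ satisfies $\partial_u^2P_i=\bar\partial_v^2P_i=0$. Hence $P_i=\Re\,\ell_i(y)+K_i(y)$, with $\ell_i$ complex affine and $K_i$ Hermitian. Subtracting $\sum_i\Re(\bar s_i\ell_i(y))$ removes the $\ell_i$. Now (13) reads

$$\sum_iH_i(u,v)K_i(u,v)=0 .$$

For $m=1$, this gives $K_1=0$. For $m=2$, coprimality gives $(K_1,K_2)=\gamma(H_2,-H_1)$ with $\gamma$ real, and we subtract $\gamma\,\Im(\bar s_1s_2)$. The remainder is independent of $t$ and is annihilated by all $\partial_u^2$ and $\bar\partial_v^2$. It is therefore Hermitian in $(1,y)$.

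*Step 2: successive correction.*

Start with $B_i=-\Im s_i+H_i(y)$. We will add to these forms only Hermitian terms of weight at least three. Let $f_i(y,t)$ be the restriction of $B_i$ to the edge. If the $f_i$ are not all zero, let $n\ge3$ be the lowest weight occurring in them, and let $P^{(i)}$ be the part of $f_i$ of weight $n$.

The functions $B_i-f_i$ also define the edge. They equal the $\rho_i$ multiplied by an invertible real matrix function, so their forms $h$ vanish as well. Since $B_i$ is Hermitian, the holomorphic Hessian of $f_i$ vanishes on the complex tangent vectors of the edge.

At the edge point $(y,t)$, those vectors have the form $(u,\dot s)$ with

$$\dot s=2jH(u,y)+(\text{weight}\ge2).$$

The function $f_i$ depends on $s$ only through $t=\Re s$. The terms of weight $n-2$ in the Hessian identity therefore give $L_u^2P^{(i)}=0$.

By Step 1, $P^{(i)}$ comes from a Hermitian form, which may be taken homogeneous of weight $n$. Subtracting these forms from the $B_i$ raises $n$. Hermitian forms in $(1,y,s)$ have weight at most four, so $n\ge5$ is impossible. After at most two corrections, all $f_i$ vanish identically. ∎
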